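# A Linear-Time Distance Transform Algorithm for Arbitrary Quadratic Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance transform optimizes a sampled function plus a quadratic term at every point of a grid. The standard linear-time algorithms treat one axis at a time, and assume that the quadratic has no cross terms. We remove this assumption. In every fixed dimension, we compute the exact maximum or minimum distance transform of any quadratic, on a rectangular grid of $N$ points, in deterministic worst-case time $O(N)$. The quadratic may be indefinite, singular or arbitrarily ill-conditioned, and the constant depends only on the dimension. The bound holds on a word RAM for $O(\log N)$-bit rational data, and on a real RAM that can round polynomially bounded numbers. For well-conditioned quadratics on grids with equal sides, we also give a much simpler algorithm: one ordinary distance transform followed by a local search.

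## 1 Introduction

Distance transforms make inference fast in deformable part models, and are a basic tool of image processing [1, 2]. On a $2D$ grid, the maximum distance transform of a function $I$ is

$$D(x,y)=\max_{p,q}\ I(p,q)+\alpha(p-x)^2+\beta(p-x)+\gamma(q-y)^2+\delta(q-y).\tag{1}$$

The algorithm of Felzenszwalb and Huttenlocher [1] handles $\alpha,\gamma<0$. Sahasrabudhe and Chandra [3] treat the opposite sign. They conclude that quadratics "of any form" can now be optimized efficiently, meaning that the signs are unrestricted.

We ask whether this conclusion holds literally. A general quadratic also has a term $\zeta(p-x)(q-y)$, which appears whenever horizontal and vertical displacements are correlated. The maximum over $q$ then depends on all three of $p,x,y$, and the usual reduction to rows and columns fails.

We consider the problem in $d$ dimensions. Let $G,H\subset\mathbb Z^d$ be boxes, that is, products of integer intervals, and put $N=|G|+|H|$. Points of $G$ are *sites* and points of $H$ are *queries*. Let $I:G\to\mathbb R\cup\{-\infty\}$ be finite somewhere, and let $Q(p,x)$ be any real polynomial of degree at most two. We want

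$$D(x)=\max_{p\in G}\ I(p)+Q(p,x)\qquad\text{for all }x\in H.\tag{2}$$

**Definition 1 (Winning pair).** A pair $(p,x)\in G\times H$ is *winning* if $p$ attains the maximum in Equation 2.

For fixed $d$, we find a winning pair for every query in deterministic worst-case time $O(N)$ (Theorems 8 and 9). This is optimal. Throughout, implied constants depend on $d$ alone.

We work on a real RAM with arithmetic, comparisons, square roots, and rounding to an integer of numbers of absolute value $N^{O(1)}$. For rational data with $O(\log N)$-bit numerators and denominators, an ordinary word RAM suffices.

Without cross terms, worst-case linear time for either sign follows from matrix searching [4] or from Lucet's Legendre transform [5]. With cross terms, one can pass to principal axes [2], but resampling loses exactness on the original grid. The morphological decompositions of [6] hold in the continuous domain, and their discretization needs further conditions. McAuley and Caetano [7] handle arbitrary pairwise terms in expected time $O(N^{3/2})$, after preprocessing and under an independence assumption.

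Exact worst-case bounds come from viewing Equation 2 as point location in a power diagram. This gives $O(N\log N)$ in the plane [8, 9]. Output-sensitive hulls [10] extend the approach to $d=3$ with more logarithmic factors. For general $d$, ray shooting [11] gives $O(N^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$. We know of no earlier linear worst-case bound for general quadratics, even in the plane.

Several ideas below are borrowed. Indexing a point and a slope by their sum is Minty's parametrization [12]. Its geometric counterpart, due to Dudley and to Bronshteyn and Ivanov, underlies approximate convex hull algorithms (see [13]), some of which use distance transforms on grids [14]. Lucet [15] uses the related nonexpansiveness of the proximal map, for convex data and one axis at a time. We use the parametrization to get exact answers for arbitrary data. Reducing the dimension when a set of lattice points becomes flat follows Lenstra [16], and tabulating tiny subproblems is the Four Russians method [17].

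Section 2 reduces the problem to a bilinear one. Section 3 gives the algorithms, their correctness proofs and their running times. Section 4 lists applications.

## 2 Duality and Reduction to a Bilinear Form

Since $\min(I+Q)=-\max(-I-Q)$, and $-Q$ is again a quadratic, it suffices to treat maxima. After a translation, both boxes have their lowest corner at the origin. Write

$$Q(p,x)=Q_1(p)+B(p,x)+Q_2(x),\qquad B(p,x)=p^{\mathsf T}Mx .$$

Put $w=I+Q_1$ on $G$, and $w=-\infty$ on the rest of $\mathbb Z^d$. For $x\in H$, the pair $(p,x)$ is winning exactly when $p$ maximizes the *score* $w(p)+B(p,x)$. For example, $Q=(p-x)^{\mathsf T}A(p-x)$ with $A$ symmetric gives $M=-2A$.

Each query will store the best site it has seen. To *offer* a site to a query is to compare their score with the stored one and keep the better site.

## 3 Algorithm

We first show that an ordinary Euclidean distance transform locates the winning pairs approximately. This settles the well-conditioned case. We then remove the dependence on $M$.

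### 3.1 Comparison of two paraboloids

Let $P$ be a finite set with weights $\omega:P\to\mathbb R\cup\{-\infty\}$ and positions $u:P\to\mathbb R^m$. Each $q\in P$ carries a paraboloid, whose height at $z\in\mathbb R^m$ is

$$F_z(q)=\omega(q)-\tfrac12|u(q)-z|^2.\tag{3}$$

**Lemma 1.** *Suppose that $p$ maximizes $\omega(\cdot)+\langle u(\cdot),y\rangle$ over $P$, that $\omega(p)$ is finite, and that $|u(p)+y-z|\le\rho$.*

1. *If $F_z(q)\ge F_z(p)$, then $|u(q)-u(p)|\le2\rho$.*
2. *If $F_z(q)\ge F_z(p)-\rho^2$, then $|u(q)-u(p)|\le3\rho$.*

*Proof.* Let $\Delta=u(q)-u(p)$. Optimality of $p$ gives $\omega(p)-\omega(q)\ge\langle\Delta,y\rangle$. Hence

$$F_z(p)-F_z(q)\ \ge\ \langle\Delta,\,u(p)+y-z\rangle+\tfrac12|\Delta|^2\ \ge\ |\Delta|\left(\tfrac12|\Delta|-\rho\right).$$

The right side is positive if $|\Delta|>2\rho$, and exceeds $\rho^2$ if $|\Delta|>3\rho$. ∎

Thus the sum $u(p)+y$ approximately determines both of its terms. Our algorithms loop over the possible values of this sum.

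### 3.2 Well-conditioned quadratics

In this subsection only, $G=H=\{0,\dots,n-1\}^d$ and $M$ is nonsingular. Let $\tau_1\ge\dots\ge\tau_d$ be the singular values of $M$, and let $\kappa=\tau_1/\tau_d$. Let $\lambda=\max_i\sum_j|M_{ij}|$, so that $\lambda\le\sqrt d\,\tau_1$.

> **Algorithm 1** Function conditionedDistanceTransform
>
> 1. For each query $x$, round $Mx/\lambda$ to a nearest integer point $t(x)$, and put $x$ in bucket $t(x)$.
> 2. Let $Z$ be the bounding box of $G+t(H)$.
> 3. For each $z\in Z$, find a site $g(z)$ maximizing $w(q)/\lambda-\frac12|q-z|^2$ over $q$.
> 4. For each $z\in Z$ and each site $p$ with $|p-g(z)|\le\sqrt d$, offer $p$ to every query in bucket $z-p$.

Line 3 is a squared Euclidean distance transform on the box $Z\supseteq G$. The algorithm of [1] computes it, with maximizers, in $O(|Z|)$ time. In the plane, line 4 inspects only the $3\times3$ neighbourhood of $g(z)$.

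**Theorem 2.** *Under the assumptions of this subsection, Algorithm 1 finds a winning pair for every query in time $O(\kappa^{d-1}N)$.*

*Proof.* Let $(p,x)$ be winning, and put $z=p+t(x)$. Apply Lemma 1 with $\omega=w/\lambda$, $u(q)=q$, $y=Mx/\lambda$ and $\rho=\sqrt d/2$. It gives $|p-g(z)|\le\sqrt d$, so $p$ is offered to $x$.

Each coordinate of $Mx/\lambda$ ranges over an interval of length at most $n-1$. Hence $|Z|\le(2n)^d$. Two queries in one bucket satisfy $|M(x-x')|\le\sqrt d\,\lambda\le d\tau_1$. A bucket therefore lies in an ellipsoid with semi-axes $d\tau_1/\tau_i\ge1$, which contains $O(\prod_i\tau_1/\tau_i)=O(\kappa^{d-1})$ integer points. Each $z$ visits $O(1)$ buckets. ∎

### 3.3 Covers and levels

For general $M$, many queries can share a bucket. We will instead rescale sites and queries to occupy boxes of the same shape, and cut each box into about $K$ pieces. Lemma 1 leaves $O(K)$ of the $K^2$ pairs of pieces. Each piece holds $O(1/K)$ of the lattice points until the pieces become flat. At that stage we start again in lower dimension.

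**Definition 2 (Window).** A *window* is a set $P=E\cap\mathbb Z^d$, where $V$ is the linear span of $P$ and

$$E=\{p\in V:\ |\ell_i(p)|\le1\text{ for all }i\}$$

is a bounded set defined by at most $d$ linear forms $\ell_i$. We write $\dim P=\dim V$.

**Definition 3 (Cover).** A *cover of shape $(P,X)$* consists of two windows $P,X$ and a list of $T$ offsets $(a,b)\in\mathbb Z^d\times\mathbb Z^d$, such that every winning pair lies in some *block* $(a+P)\times(b+X)$. Its *size* is $T(|P|+|X|)$.

Blocks may overlap and may extend beyond $G\times H$. We count their points with two classical estimates, going back to Minkowski, Blichfeldt and van der Corput.

**Lemma 3.** *Let $V$ be a subspace of dimension $k\ge1$ spanned by integer vectors. Normalize volume so that the lattice $V\cap\mathbb Z^d$ has covolume one. If $C=-C$ is a convex body in $V$, then $|C\cap\mathbb Z^d|\ge2^{-k}\operatorname{vol}C$. If $C\cap\mathbb Z^d$ spans $V$, then also $|C\cap\mathbb Z^d|\le(k+1)!\operatorname{vol}C$.*

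*Proof.* By averaging, some translate of $C/2$ contains at least $2^{-k}\operatorname{vol}C$ lattice points. Their differences from a fixed one of them lie in $C$.

For the upper bound, triangulate the convex hull of $C\cap\mathbb Z^d$ using all these points as vertices. Each simplex has $k+1$ vertices and volume at least $1/k!$. ∎

Fix a shape $(P,X)$, with spans $V,W$, such that $B$ does not vanish identically on $P\times X$. We choose coordinates in two steps.

First, select $k=\dim V$ of the forms $\ell_i$ with the largest absolute determinant on $V$. By Cramer's rule, the other forms are combinations of these with coefficients in $[-1,1]$. In the selected coordinates,

$$[-1/d,1/d]^k\subseteq E\subseteq[-1,1]^k.\tag{4}$$

Do the same for $X$.

Second, apply Gaussian elimination to the matrix of $B$ in these coordinates, always pivoting on an entry of largest absolute value. Each step removes a rank-one term, and we obtain

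$$B(p,x)=\sum_{i=1}^m\sigma_i\,\xi_i(p)\,\eta_i(x),\qquad \sigma_i>0,\quad 1\le m\le d.$$

Complete $(\xi_i)$ and $(\eta_i)$ to coordinate systems on $V$ and $W$ by appending the coordinates never used as pivots. In pivot order, both changes of coordinates are triangular, with diagonal entries $\pm1$ and all entries in $[-1,1]$. They therefore preserve volume, and their inverses have entries $O(1)$. Moreover $|\xi_i|\le d$ on $P$ and $|\eta_i|\le d$ on $X$.

Choose numbers $s_i\in[\sqrt{\sigma_i},2\sqrt{\sigma_i}]$, and define

$$u(p)=\big(s_i\,\xi_i(p)\big)_{i\le m},\qquad v(x)=\big((\sigma_i/s_i)\,\eta_i(x)\big)_{i\le m}.$$

Then $B(p,x)=\langle u(p),v(x)\rangle$ and $s_i/4\le\sigma_i/s_i\le s_i$. For $p\in P$ and $x\in X$, both $v(x)$ and $u(p)+v(x)$ lie in $\Omega=\prod_{i\le m}[-2ds_i,2ds_i]$.

For each *level* $j\ge0$, put

$$r_j=2^{-j}\max_i s_i,\qquad \rho_j=d\,r_j,\qquad h_{ij}=\min(1,r_j/s_i),\qquad K_j=\prod_{i\le m}h_{ij}^{-1},$$

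and let $h_{ij}=1$ for $i>m$. Note that $K_0=1$ and $2K_j\le K_{j+1}\le2^dK_j$.

Let $Z_j$ be the set of cubes $z+[0,r_j)^m$, with $z\in r_j\mathbb Z^m$, that meet $\Omega$. We name each cube by its corner $z$. These cubes have diameter at most $\rho_j$, and

$$|Z_j|\le\prod_{i\le m}(4ds_i/r_j+2)=O(K_j).$$

Finally, define

$$E_j=\{p\in V:\ |\xi_i(p)|\le4d\,h_{ij}\text{ for all }i\},\qquad P_j=E_j\cap\mathbb Z^d,$$

and define $X_j\subset W$ in the same way from the $\eta_i$. Restricting the forms to the spans of $P_j$ and $X_j$ shows that these sets are windows. They decrease with $j$, and $P\subseteq P_0$, $X\subseteq X_0$. For $p,q\in P$ and $x,x'\in X$, the definitions give

$$|u(p)-u(q)|\le3\rho_j\ \Longrightarrow\ p-q\in P_j,\tag{5}$$

$$v(x),v(x')\text{ lie in one cube of }Z_j\ \Longrightarrow\ x-x'\in X_j.\tag{6}$$

**Definition 4 (Flat level).** The *flat level* $J$ is the least $j$ for which $\dim P_j<\dim P$ or $\dim X_j<\dim X$.

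**Lemma 4.** *The flat level exists, $J\ge1$, and $2^J\le K_J=O(\min(|P|,|X|))$. For $0\le j\le J$,*

$$|P_j|\le|2E_j\cap\mathbb Z^d|=O(|P|/K_j),\qquad |X_j|=O(|X|/K_j).$$

*Proof.* Level $0$ is not flat, because $P\subseteq P_0$ and $X\subseteq X_0$. Equation 4 and the lower bound of Lemma 3 give

$$\operatorname{vol}(2E_j)=O(\operatorname{vol}(E)/K_j)=O(|P|/K_j).$$

As long as level $j$ is not flat, the upper bound of Lemma 3 gives the stated estimate for $P$, and likewise for $X$. Both sets contain $0$, so at these levels $2^j\le K_j=O(\min(|P|,|X|))$. Hence $J$ exists. The estimates pass from $J-1$ to $J$, since the sets decrease and $K_J\le2^dK_{J-1}$. ∎

### 3.4 Guides

Consider a block with offset $(a,b)$, and put $\omega(p)=w(a+p)+B(p,b)$ for $p\in P$. Each value of $\omega$ is available in constant time. The scores in the block are

$$w(a+p)+B(a+p,b+x)=\omega(p)+B(p,x)+B(a,b+x).\tag{7}$$

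Call $(p,x)\in P\times X$ *active* if $(a+p,b+x)$ is winning. The last term of Equation 7 does not involve $p$. So for an active pair, $\omega(p)$ is finite and $p$ maximizes $\omega(\cdot)+\langle u(\cdot),v(x)\rangle$ over $P$. Thus Lemma 1 applies, with $F_z$ formed from this $\omega$ and $u$.

**Definition 5 (Guide).** A *level-$j$ guide* for a block is a map $g:Z_j\to P$ such that $|u(g(z))-u(p)|\le3\rho_j$ whenever $(p,x)$ is active and the cube $z$ contains $u(p)+v(x)$.

In the next three lemmas we assume that $P$, $X$ and the sets $P_j,X_j$ for $j\le J$ have been listed.

**Lemma 5.** *Let $j\le J$. Given level-$j$ guides for all blocks of a cover of size $S$, we can construct a cover of shape $(P_j,X_j)$ and size $O(S)$ in time $O(S)$.*

*Proof.* For each cube $z'\in Z_j$ that meets $v(X)$, record one point $x_{z'}\in X$ whose image lies in it. Then, for each block $(a,b)$, each $z\in Z_j$, and each recorded cube $z'$ within distance $4\rho_j$ of the point $z-u(g(z))$, output the offset

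$$\big(a+g(z),\ b+x_{z'}\big).$$

There are $O(1)$ choices of $z'$ for each $z$, so there are $O(TK_j)$ new blocks. By Lemma 4 their total size is $O(S)$, and so is the time $O(|X|+TK_j)$.

Let $(p,x)$ be active in the block $(a,b)$. Let $z$ contain $u(p)+v(x)$, and let $z'$ contain $v(x)$. Then

$$|v(x)-(z-u(g(z)))|\le|u(p)+v(x)-z|+|u(g(z))-u(p)|\le4\rho_j,$$

so the offset for $z,z'$ is output. Equations 5 and 6 give $p-g(z)\in P_j$ and $x-x_{z'}\in X_j$. The new block therefore contains $(a+p,b+x)$. ∎

It remains to compute guides. The first method uses one-dimensional upper envelopes, along a lattice direction chosen to suit $M$.

**Lemma 6.** *Let $L=\lceil\log_2|P|\rceil^2$, and let $j^*$ be the least $j$ such that $j=J$ or $|P_j|\le(2L)^d$. A level-$j^*$ guide for a block can be computed in time $O(|P|)$.*

*Proof.* We build guides $g_0,\dots,g_{j^*}$ in turn. Note that $|P|\ge3$, since $P$ is symmetric and contains $0$ and a nonzero point.

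**Base case.** For each of the $O(1)$ cubes $z\in Z_0$, scan $P$ for a maximizer $g_0(z)$ of $F_z$. This is a guide by Lemma 1. Assume from now on that $j^*>0$.

**Choice of direction.** Since $|P_{j^*-1}|>(2L)^d$, two distinct points $t,t'\in P_{j^*-1}$ agree modulo $2L$ in every coordinate. Bucketing by residues finds them in $O(|P|)$ time. The vector $e=(t-t')/(2L)$ is integral and nonzero, and $Le=(t-t')/2\in E_{j^*-1}$.

Call a coset of $\mathbb Ze$ in $\mathbb Z^d$ a *row*. If $j<j^*$ and $t\in P_j$, then the points $t,t+e,\dots,t+Le$ all lie in $2E_j$. By Lemma 4,

$$\text{the number of rows meeting }P_j\text{ is }O\big(|P|/(K_jL)\big).\tag{8}$$

We list these rows by their first points, namely those $t\in P_j$ with $t-e\notin E_j$. Over all levels this takes time $\sum_jO(|P_j|)=O(|P|)$.

**Row envelopes.** By convexity, a row that meets $P$ does so in a progression $t,t+e,t+2e,\dots$. Along it,

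$$F_z(t+ie)=\Big[\omega(t+ie)-\tfrac12|u(t+ie)|^2\Big]+i\,\langle u(e),z\rangle+(\text{terms independent of }i).$$

Plot the finite values of the bracket against $i$. These points are already sorted, so their upper convex hull takes linear time [18]. For any $z$, binary search on the slopes of the hull then maximizes $F_z$ over the progression in $O(\log|P|)$ time.

To look up a row, fix a coordinate $\nu$ with $e_\nu\ne0$, and label each row by its unique point $t$ with $0\le t_\nu<|e_\nu|$. Only $O(|P|/L)$ rows meet $P\subseteq P_0$. Sorting their labels therefore takes $O(|P|)$ time, and a lookup takes $O(\log|P|)$.

**Inductive step.** Let $j<j^*$. For $z\in Z_{j+1}$, let $\hat z\in Z_j$ be the cube containing it. Let $g_{j+1}(z)$ maximize $F_z$ over the points of $P$ in rows that meet $g_j(\hat z)+P_j$. If there is no finite value, set $g_{j+1}(z)=0$.

Suppose that $(p,x)$ is active and $u(p)+v(x)$ lies in $z$, hence in $\hat z$. Since $g_j$ is a guide, Equation 5 gives $p\in g_j(\hat z)+P_j$. Thus $F_z(g_{j+1}(z))\ge F_z(p)$, and Lemma 1 with $\rho=\rho_{j+1}$ shows that $g_{j+1}$ is a guide.

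The rows searched are translates of those counted in Equation 8. The step therefore costs

$$O\Big(K_{j+1}\cdot\frac{|P|}{K_jL}\cdot\log|P|\Big)=O\Big(\frac{|P|}{\log|P|}\Big).$$

By Lemma 4 there are $O(\log|P|)$ steps. ∎

The second method applies to tiny windows. Lemma 1 tolerates an additive error, so a guide needs only a few bits of each weight.

**Lemma 7.** *If $|P|\le\sqrt{\log_2N}$, then level-$J$ guides for all $T$ blocks can be computed in total time $O(N+T|P|)$.*

*Proof.* Write $\rho=\rho_J$ and $R=d^3r_0^2$, so that $|\langle u(p),v(x)\rangle|\le R$ on $P\times X$. For a given block let $\mu=\max_P\omega$. If $\mu=-\infty$, there is no active pair and every map is a guide. Otherwise every active pair $(p,x)$ has $\omega(p)\ge\mu-2R$. Define the *code* of the block by

$$c(p)=\begin{cases}\lfloor(\mu-\omega(p))/\rho^2\rfloor&\text{if }\omega(p)\ge\mu-2R,\\ \infty&\text{otherwise.}\end{cases}$$

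Let $g(z)$ maximize $\tilde F_z(q)=-\rho^2c(q)-\frac12|u(q)-z|^2$ over $q\in P$. Whenever $c(q)$ is finite,

$$F_z(q)\le\mu+\tilde F_z(q)<F_z(q)+\rho^2 .$$

For an active pair $(p,x)$, both $c(p)$ and $c(g(z))$ are finite. Hence $F_z(g(z))\ge F_z(p)-\rho^2$, and $g$ is a guide by Lemma 1.

All blocks share $P$, $u$ and $Z_J$, so $g$ depends on the block only through its code. Finite entries of a code are at most $2R/\rho^2=2d\cdot4^J$, which is $O(|P|^2)$ by Lemma 4. The number of possible codes is therefore $\exp(O(|P|\log|P|))=N^{o(1)}$.

We tabulate $g$ for every code by exhaustive search, at a cost of $O(|Z_J||P|)=O(|P|^2)$ each and $O(N)$ in total. A block then computes its code, packs it into a table index, and reads its guide in $O(|P|)$ time. ∎

### 3.5 The general algorithm

The algorithm maintains three objects:

1. the windows $P$ and $X$, each with its defining forms, a basis of its span and a list of its points;
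2. the list of offsets of the current cover;
3. an array holding the best site offered to each query.

Inputs with $N$ below a constant $N_0(d)$, fixed in the next proof, are solved by exhaustive search.

> **Algorithm 2** Function quadraticDistanceTransform
>
> 1. Set $P\gets\mathbb Z^d\cap\prod_i[-n_i,n_i]$, where $G$ has $n_i$ points along axis $i$. Define $X$ likewise from $H$. Start with the single offset $(0,0)$.
> 2. **While** $B$ is not identically zero on $P\times X$, perform a *round*:
>    - (a) Compute $u$, $v$, $J$, and the sets $P_j,X_j$ for $j\le J$.
>    - (b) If $|P|\le\sqrt{\log_2N}$, set $j\gets J$ and compute guides by Lemma 7. Otherwise set $j\gets j^*$ and compute guides by Lemma 6.
>    - (c) Replace the cover by one of shape $(P_j,X_j)$, using Lemma 5.
> 3. For each block $(a,b)$, find $p\in P$ maximizing $\omega$. If $\omega(p)$ is finite, offer $a+p$ to every query in $(b+X)\cap H$.
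> 4. For each query $x$, return its best site $p$ and $D(x)=I(p)+Q(p,x)$.

**Theorem 8.** *Algorithm 2 stops after at most $6d$ rounds. It returns the exact transform of Equation 2, with a winning pair for every query.*

*Proof.* **Termination.** Initially $|P|\le3^dN$, and by Lemma 4 a round multiplies $|P|$ by at most a constant. So there is a constant $C$, depending only on $d$, with $|P|\le CN$ throughout the first $6d$ rounds. Let $\varphi(t)=(2\lceil\log_2t\rceil^2)^d$. Choose $N_0$ so that $\varphi(\varphi(CN))\le\sqrt{\log_2N}$ for all $N\ge N_0$.

A round with $j<J$ uses Lemma 6, and its new site window has at most $\varphi(|P|)$ points. After two consecutive such rounds, the next round uses Lemma 7 and has $j=J$. Hence, among the first $6d$ rounds, at least one in every three lowers $\dim P+\dim X$. No round raises this sum, which starts at $2d$. The loop ends, at the latest, when either dimension is zero.

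**Correctness.** The initial block contains $G\times H$, so it is a cover. By Lemma 5 and induction, we have a cover after every round.

Take any query and a winning pair for it. This pair has the form $(a+p',b+x)$ in some final block. Since $B$ now vanishes on $P\times X$, Equation 7 shows that the maximizer $p$ of $\omega$ gives a site $a+p$ scoring at least as well as $a+p'$ at this query. Line 3 offers that site. Only sites of $G$ are ever offered, and offers are compared by their exact scores. ∎

### 3.6 Runtime Complexity Analysis

**Theorem 9.** *For fixed $d$, Algorithm 2 takes worst-case time $O(|G|+|H|)$, with a constant independent of $I$, $Q$ and the side lengths. This holds for real data on the real RAM of Section 1, and for $O(\log N)$-bit rational data on a word RAM.*

*Proof.* The initial cover has size at most $3^dN$. Each of the at most $6d$ rounds multiplies the size by at most a constant, so every cover has size $O(N)$. By Lemmas 5, 6 and 7, steps (b) and (c) cost $O(N)$ per round. Lines 1, 3 and 4 also cost $O(N)$.

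In step (a), the coordinates take $O(1)$ operations. Equation 4 and the bounded inverse of the change of coordinates give $E_0\subseteq O(1)\cdot E$. The body of the next window lies in $E_0$. By induction, all these bodies lie in a constant multiple of the initial box $\prod_i[-n_i,n_i]$. That multiple has $O(N)$ integer points, and we list $P_0$ by scanning them.

We then obtain $P_{j+1}$, and a basis of its span, in one pass over $P_j$. The same applies to $X$. By Lemma 4 the costs of these passes form a geometric series with sum $O(N)$.

Every number that we round has absolute value $N^{O(1)}$, since $2^J=O(N)$. For rational data, choose each $s_i$ to be a power of two, found in $O(\log N)$ steps, so that no square root is needed. The number of rounds is bounded. Hence every number used is obtained by $O(1)$ arithmetic operations from input numbers and $O(\log N)$-bit integers, and fits exactly in $O(1)$ words. ∎

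## 4 Applications

The following consequences hold in fixed dimension, in either model of Theorem 9.

**Part models.** Consider a tree-structured model whose variables range over grids of at most $N$ points, with arbitrary unary terms and arbitrary quadratic pairwise terms. Each max-sum message is an instance of Equation 2, so exact MAP inference costs $O(N)$ per edge. This allows full covariance matrices, indefinite deformation costs, and an affine map $U$ between the frames of two parts, as in $(p-Ux)^{\mathsf T}A(p-Ux)$.

**Legendre transforms.** For affine maps $U$ and $U'$, the function $\langle Up,U'x\rangle$ is a quadratic. Thus the discrete Legendre–Fenchel transform of a function sampled on $U(G)$ can be evaluated on $U'(H)$ in time $O(|G|+|H|)$. The two lattices need not be aligned or commensurable.

**Image processing.** Taking $Q=-|Up-U'x|^2$, with $I$ valued in $\{0,-\infty\}$, gives exact Euclidean distance maps on oblique sampling lattices, or from one such lattice to another. Grey-scale dilation and erosion by a paraboloid of any orientation also take linear time.

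## 5 Conclusion

In fixed dimension, every quadratic has a distance transform computable in deterministic linear time, whatever its cross terms, signature or conditioning. Algorithm 1 adds only a local search to an existing routine. The constants in Algorithm 2 are large, and we make no claim about its practical speed. Rounding of the weights enters only in Lemma 7, and we leave open whether the uniform deterministic bound can be reached without it.
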